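# Sharp limits on the accuracy of Ritz vectors and eigenvectors in the standard model of rounded arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how accurately the eigenvector for the smallest eigenvalue of a real symmetric $n\times n$ matrix with $\|A\|\le1$ can be computed in the standard $(1+\delta)$ model with unit roundoff $u$. The input is exact, and the algorithm is arbitrary apart from having a bounded number of built-in constants. For $n\ge16$ and $\mathrm{gap}\le1/32$, the optimal worst-case error has order $\min\{1,\sqrt n\,u/\mathrm{gap}\}$, even if an exact two-dimensional invariant subspace containing the eigenvector is supplied. Thus no algorithm in this model can remove the roundoff term from Nakatsukasa's bound for Ritz vectors. Suppose instead that $A$ is supplied in a basis starting with $k$ Ritz vectors, $2\le k\le n/2$, and that the residual norm and the small gap are at most the big gap $\mathrm{Gap}\le1/32$. Then the optimal error has the order of Nakatsukasa's exact-arithmetic bound times $\min\{1,\sqrt n\,u/\mathrm{Gap}\}$, capped at 1. We also treat invariant subspaces and singular vectors, and give lower bounds under a model of random rounding errors.

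## 1. Introduction

Close eigenvalues make eigenvectors hard to compute. Let $A$ be symmetric with $\|A\|\le1$, and let $x$ be the eigenvector for its smallest eigenvalue $\lambda_1$, where $\lambda_2-\lambda_1\ge\mathrm{gap}$. By the Davis–Kahan theory [3], a backward stable eigensolver finds $x$ with error at most $u/\mathrm{gap}$ times a function of $n$.

Nakatsukasa [10] showed that the Rayleigh–Ritz process (R-R) suffers much less from a small gap than the $\sin\theta$ theorem predicts. In an orthonormal basis starting with the $k$ Ritz vectors, the matrix takes the *R-R form*

$$\begin{bmatrix}\widehat\Lambda&R^T\\R&A_3\end{bmatrix},\qquad \widehat\Lambda\in\mathbb R^{k\times k}\text{ diagonal}.\tag{1.1}$$

Suppose that $\|R\|\le\rho$ and $\lambda_1(A_3)-\lambda_1\ge\mathrm{Gap}>0$. By [10, Thm. 3.1] and Cauchy interlacing, the Ritz vector $\widehat x$ for the smallest Ritz value satisfies

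$$\sin\angle(x,\widehat x)\le\beta:=\frac{\rho}{\mathrm{Gap}}\Big(1+\frac{\rho}{\mathrm{gap}}\Big).\tag{1.2}$$

For finite precision, [10, Rem. 3.2 and (3.6)] adds a term $O(u/\mathrm{gap})$ and endorses the common belief that no computation can get below this level.

The usual support for that belief is the condition number of $x$. This settles the matter when the entries of $A$ are uncertain, but not when they are exact. For example, the eigenvectors of a $2\times2$ matrix depend only on the direction of $(a_{11}-a_{22},2a_{12})$. That direction is computed with error $O(u)$ however small the gap is.

Here we ask how far these bounds can be improved by any algorithm whose operations obey the standard model [7, §2.2]

$$\mathrm{fl}(a\circ b)=(a\circ b)(1+\delta),\qquad|\delta|\le u.\tag{1.3}$$

The input is exact, and iteration and branching are unrestricted. For algorithms with a bounded number of built-in constants, we obtain two answers.

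For general matrices with $n\ge8$ and $\mathrm{gap}\le1/32$, the optimal worst-case error has order

$$\min\Big\{1,\frac{\sqrt n\,u}{\mathrm{gap}}\Big\}.\tag{1.4}$$

So the belief is correct in the standard model, and it understates the worst case by a factor of order $\sqrt n$. The hard matrices come with a known trial subspace for which $R=0$ and $\mathrm{Gap}\ge1/4$.

For matrices supplied in the form (1.1), with $n\ge16$, $2\le k\le n/2$ and $\rho,\mathrm{gap}\le\mathrm{Gap}\le1/32$, the optimal worst-case error has order

$$\min\Big\{1,\ \beta\min\Big\{1,\frac{\sqrt n\,u}{\mathrm{Gap}}\Big\}\Big\}.\tag{1.5}$$

Thus when $\beta\le1$, further computation can improve (1.2) by the factor $\min\{1,\sqrt n\,u/\mathrm{Gap}\}$ and no more. This factor involves only the big gap.

The lower bounds concern what (1.3) can guarantee. IEEE arithmetic has further properties that allow higher precision to be simulated [4]. Methods that rely on those properties, or on a fused multiply-add, are outside our model. Higher precision is used, for instance, in the eigenvector refinement of Ogita and Aishima [11] and in the arrowhead solver of Jakovčević Stor, Slapničar and Barlow [9]. Our results show that some resource of this kind is necessary to beat (1.4) for general matrices.

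The closest earlier lower bounds are those of Demmel, Dumitriu and Holtz [5], surveyed in [6]. They also take exact inputs and adversarial errors in (1.3). They prove that certain polynomials cannot be evaluated to high relative accuracy by algorithms of bounded length. We take from them the setting, and the insight that differences of input data play a special role. Their results are qualitative, and [5] excludes iterative methods. We know of no earlier lower bound for eigenvectors that covers all algorithms in this model.

Our comparison of two indistinguishable inputs follows the two-point method of statistics [12, Ch. 2]. The upper bound in (1.5) is in the spirit of relative perturbation theory [1], combined with the block elimination used in [10].

The last three sections extend (1.4) to invariant subspaces and singular vectors, and extend both lower bounds to random rounding errors.

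*Notation.* All matrices are real, and eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The vector and matrix of ones are $\mathbf 1$ and $J$. Absolute values and scalar functions act on matrices entrywise. Exact eigenvectors have unit norm, and computed quantities wear a tilde. The symbols $\mathrm{gap}$ and $\mathrm{Gap}$ denote prescribed positive lower bounds. Throughout, $0<u\le1/100$ and $c=10^{-7}$; we have not tried to optimize constants.

## 2. Setup

### 2.1. Algorithms

An algorithm has real registers and a separate discrete memory, in which it can carry out any finite computation on integers exactly. Initially the registers hold the exact entries of the input and a finite *table* of constants, which includes 0 and 1. The *significand* of $s\ne0$ is the number of the form $2^e|s|$, $e\in\mathbb Z$, that lies in $[1,2)$. We denote by $K\ge1$ the number of distinct significands in the table.

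The discrete memory selects each step on the registers from the following list.

1. A rounded operation $+,-,\times,/$ or $\sqrt{\ \cdot\ }$, subject to (1.3).
2. An exact copy, change of sign, or multiplication by a power of two.
3. An exact comparison, whose outcome is stored in the discrete memory.

The number of steps is unlimited. The algorithm and its table may depend on $u$, $n$ and the parameters of the class of inputs. The output $\widetilde x$ is read from the registers.

For a given algorithm, $\mathrm{err}(A)$ is the supremum of $\sin\angle(x,\widetilde x)$ over all rounding errors allowed by (1.3). A run that does not stop, attempts an undefined operation, or returns $\widetilde x=0$ has error 1.

We use the following form of the Davis–Kahan theorem [13, Thm. 2]. Let $X$ and $X'$ hold orthonormal eigenvectors for the $k_1$ smallest eigenvalues of the symmetric matrices $A$ and $A+E$. If $\lambda_{k_1+1}(A)-\lambda_{k_1}(A)\ge\mathrm{gap}$, then

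$$\|\sin\angle(X,X')\|_F\le\frac{2\min\{\sqrt{k_1}\|E\|,\|E\|_F\}}{\mathrm{gap}}.\tag{2.1}$$

### 2.2. Relabeling the real line

For $0<\varepsilon<1$, an *$\varepsilon$-relabeling* is a map $\varphi(s)=s+g(s)$ such that $g$ vanishes on the table and

$$g(-s)=-g(s),\qquad g(2s)=2g(s),\qquad|g(s)-g(t)|\le\varepsilon|s-t|\tag{2.2}$$

for all real $s,t$. Such a map is an increasing bijection of $\mathbb R$. It fixes the powers of two, and $|g(s)|\le\varepsilon|s|$. Any $\varepsilon$-Lipschitz function on $[1,2]$ that vanishes at 2 and at the significands of the table extends uniquely to such a $g$.

**Lemma 2.1.** *Let $\varphi$ be a $(u/4)$-relabeling. If an algorithm returns $y$ on input $A$ when all rounding errors are zero, then it returns $\varphi(y)$ on input $\varphi(A)$ for some rounding errors allowed by (1.3).*

*Proof.* Put $\varepsilon=u/4$. For each rounded operation, $a\circ b$ and $\varphi(a)\circ\varphi(b)$ are either both zero or satisfy

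$$(1-\varepsilon)^2\le\frac{\varphi(a)\circ\varphi(b)}{a\circ b}\le(1-\varepsilon)^{-2}.\tag{2.3}$$

For sums and differences, this follows from $|g(a)\pm g(b)|\le\varepsilon|a\pm b|$. For products, quotients and square roots, it follows from $|g(s)|\le\varepsilon|s|$. Hence

$$\varphi(a\circ b)=(\varphi(a)\circ\varphi(b))(1+\delta),\qquad|\delta|\le(1-\varepsilon)^{-3}-1\le4\varepsilon=u.$$

Use these $\delta$ in the second run. The map $\varphi$ fixes the table, commutes with the exact operations and preserves comparisons. By induction, the two runs take the same steps, and each register of the second holds the image under $\varphi$ of the same register of the first. ∎

**Lemma 2.2.** *Let $\varphi$ be a $(u/4)$-relabeling, and let $x,x'$ be the wanted unit vectors for $A$ and $A'=\varphi(A)$. Let $\Pi$ be the projector onto a set of coordinates, with $\Pi x=0$. Then every algorithm with the given table satisfies*

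$$\max\{\mathrm{err}(A),\mathrm{err}(A')\}\ge\|\Pi x'\|/3.$$

*Proof.* Let $y\ne0$ and $y'=\varphi(y)$. Then

$$\frac{\|\Pi y'\|}{\|y'\|}\le\frac{1+u/4}{1-u/4}\,\frac{\|\Pi y\|}{\|y\|}\le2\sin\angle(x,y).$$

Splitting $x'$ into components parallel and orthogonal to $y'$ gives

$$\|\Pi x'\|\le\sin\angle(x',y')+2\sin\angle(x,y).\tag{2.4}$$

If the run on $A$ without rounding errors fails, then $\mathrm{err}(A)=1$. Otherwise take $y$ to be its output and apply Lemma 2.1. ∎

### 2.3. A matrix that is sensitive to relabeling

The factor $\sqrt n$ comes from a matrix with two distinct entries and zero row sums. Moving one of the two values changes all the row sums in the same direction.

**Lemma 2.3.** *Fix a table with $K$ significands, and let $m=4^r$ with $r\ge1$. There is a symmetric $H\in\mathbb R^{m\times m}$ with $\|H\|\le1/8$ and $H\mathbf 1=0$ that has the following property. Whenever $0\le\eta\le\sqrt m\,u/(700K)$, there is a $(u/4)$-relabeling $\varphi=\mathrm{id}+g$ with*

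$$\varphi(H)\mathbf 1=-\eta\mathbf 1,\qquad\|\varphi(H)-H\|=\eta,\qquad0\le g(s)\le22\eta s\quad(s\ge0).$$

*Proof.* We use the classical incidence matrix of points and hyperplanes over the field $\mathbb F_4$. Index rows and columns by $(p,i)\in\mathbb F_4^{r-1}\times\mathbb F_4$. Let $N$ have entry 1 in position $((p,i),(p',i'))$ if $p\cdot p'+i+i'=0$, and entry 0 otherwise. Then $N$ is symmetric and $N\mathbf 1=(m/4)\mathbf 1$.

The entry of $N^2$ in that position counts the vectors $p''$ with $(p-p')\cdot p''=i'-i$. The count is $m/4$ on the diagonal, 0 if $p=p'$ and $i\ne i'$, and $m/16$ if $p\ne p'$. Therefore $B=4N-J$, whose entries are $3$ and $-1$, satisfies

$$B\mathbf 1=0,\qquad B^2=16N^2-mJ=m\,I_{m/4}\otimes(4I_4-J_4),\qquad\|B\|=2\sqrt m.\tag{2.5}$$

Put $h=1/(4K)$. The significands of the table cut $[1,2]$ into $K$ intervals, one of which has length at least $4h$. Choose a dyadic rational $t$ with $[t-h,t+h]$ inside that interval, and set

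$$H=\frac{t}{32\sqrt m}\,B.$$

Then $\|H\|=t/16\le1/8$ and $H\mathbf 1=0$.

Given $\eta$, let $\tau=128\eta/(3\sqrt m)$, so that $\tau\le hu/4$ and $\tau\le22\eta$. On $[1,2]$ define

$$g(s)=\tau\max\{0,\ 1-|s-t|/h\}.$$

This gives a $(u/4)$-relabeling with $0\le g(s)\le\tau s$ for $s\ge0$.

The significand of $3t$ is $3t/2$ or $3t/4$, and both differ from $t$ by more than $h$. Thus $g(t)=\tau$ and $g(3t)=0$. Since $32\sqrt m$ is a power of two,

$$\varphi(H)=H-\frac{\tau}{32\sqrt m}(J-N).$$

The matrix $J-N$ is symmetric and nonnegative with all row sums $3m/4$, so its norm is also $3m/4$. The first two claims follow. ∎

### 2.4. Reading and writing numbers

Our upper bounds use the next lemma. The resulting algorithms do exact algebra in the discrete memory. Their purpose is to show that the lower bounds are sharp, and we do not propose them for practical use.

**Lemma 2.4.** *With the table $\{0\}\cup\{1+j/K:0\le j<K\}$, an algorithm can do the following, whatever the rounding errors.*

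*(a) Given a matrix $A$, store in discrete memory a rational matrix equal to $\varphi(A)$, for some $5u$-relabeling $\varphi$ with $|\varphi(s)-s|\le3u|s|/K$.*

*(b) Given a real algebraic number in discrete memory, place it in a register with relative error at most $3u$.*

*Proof.* (a) Scalings and comparisons give the sign, exponent and significand of each nonzero entry exactly. Sort these significands together with those of the table and the number 2, and remove repetitions. This gives $1=s_0<\dots<s_L=2$. Put $d_j=s_j-s_{j-1}$.

For each $j$, compute $v_0=\mathrm{fl}(s_j-s_{j-1})$. While $v_l>0$, find $e_l$ with $2^{e_l}\le v_l<2^{e_l+1}$ and compute $v_{l+1}=\mathrm{fl}(v_l-2^{e_l})$. This step commits an absolute error of at most $uv_l/2$, and $v_{l+1}\le\frac{1+u}{2}v_l$. Stop after at most $p$ steps, where $(\frac{1+u}2)^p\le u/100$.

The rational number $b_j=\sum_l2^{e_l}$ is known to the discrete memory. It satisfies

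$$|b_j-v_0|\le\Big(\frac u{100}+\frac u{1-u}\Big)v_0,\qquad\text{so}\qquad|b_j/d_j-1|\le2.04u.$$

Within each interval $[1+i/K,1+(i+1)/K]$, multiply the $b_j$ by a common rational factor so that they sum to $1/K$. The resulting numbers $d_j'$ satisfy $|d_j'/d_j-1|\le5u$.

Let $\varphi$ be piecewise linear on $[1,2]$ with $\varphi(s_j)=1+d_1'+\dots+d_j'$. It extends to a $5u$-relabeling, and $\varphi(A)$ is rational and known. Every point of $[1,2]$ is within $1/(2K)$ of a fixed point of $\varphi$, which gives the bound on $|\varphi(s)-s|$.

(b) Exact computation with algebraic numbers [2] determines the sign. If the number is nonzero, approximate its modulus by a finite sum of distinct powers of two, with relative error at most $u/2$. Add these powers in the registers, starting with the smallest.

Each exact partial sum is less than half the next. The relative errors of successive partial sums therefore obey $\omega_{l+1}\le u+(1+u)\omega_l/2$, so they stay below $2u/(1-u)$. The total relative error is at most $3u$. ∎

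## 3. General symmetric matrices

Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with $\|A\|\le1$ and $\lambda_2-\lambda_1\ge\mathrm{gap}$.

**Theorem 3.1.** *Let $n\ge8$, $\mathrm{gap}\le1/32$ and $K\ge1$.*

*(a) For every algorithm with $K$ significands in its table, some $A\in\mathcal S$ has*

$$\mathrm{err}(A)\ge c\,\min\Big\{1,\frac{\sqrt n\,u}{K\,\mathrm{gap}}\Big\}.$$

*Moreover, $A$ can be chosen so that R-R with a certain orthonormal $Q\in\mathbb R^{n\times2}$ has $R=0$ and $\lambda_1(A_3)-\lambda_1\ge1/4$. This $Q$ depends only on $n$, and its entries are zeros and powers of two.*

*(b) Some algorithm with $K$ significands in its table satisfies, for all $A\in\mathcal S$,*

$$\mathrm{err}(A)\le\frac{6\sqrt n\,u}{K\,\mathrm{gap}}+3u.$$

*Proof.* (a) Let $m$ be the largest power of four with $2m\le n$, so that $m>n/8$. Let $\gamma$ be the power of two in $[2\,\mathrm{gap},4\,\mathrm{gap})$, so that $\gamma\le1/16$. With $H$ from Lemma 2.3 and $D=-J/(2m)$, set

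$$A=\begin{bmatrix}D&H&0\\H&D+\gamma I&0\\0&0&0\end{bmatrix},\qquad Q=[q_1,q_2]=\frac1{\sqrt m}\begin{bmatrix}\mathbf 1&0\\0&\mathbf 1\\0&0\end{bmatrix}.\tag{3.1}$$

Take $\eta=\min\{\gamma,\sqrt m\,u/(700K)\}$, and let $A'=\varphi(A)$ for the corresponding relabeling.

The entries of $D$ are fixed by $\varphi$. Hence $A'$ has the form (3.1), with $H$ replaced by $\varphi(H)$ and $\gamma$ replaced by

$$\gamma'=\varphi\Big(\gamma-\frac1{2m}\Big)-\varphi\Big(-\frac1{2m}\Big),\qquad|\gamma'-\gamma|\le\frac{\gamma}{400}.$$

The range of $Q$ is invariant under both matrices, and

$$Q^TAQ=-\tfrac12I+\begin{bmatrix}0&0\\0&\gamma\end{bmatrix},\qquad Q^TA'Q=-\tfrac12I+\begin{bmatrix}0&-\eta\\-\eta&\gamma'\end{bmatrix}.$$

In both cases the smaller eigenvalue lies in $[-9/16,-1/2]$, the larger is below $-1/3$, and they differ by at least $\mathrm{gap}$. The blocks $D$ act as zero on the orthogonal complement of $Q$, and $\|\varphi(H)\|\le3/16$. So all other eigenvalues lie in $[-3/16,\,0.26]$. This proves that $A,A'\in\mathcal S$, together with the claims about $Q$.

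We have $x=q_1$ and $x'=q_1\cos\vartheta+q_2\sin\vartheta$, where

$$|\sin\vartheta|\ge\frac{|\sin2\vartheta|}2=\frac{\eta}{\sqrt{\gamma'^2+4\eta^2}}\ge\frac{\eta}{2.24\gamma}.\tag{3.2}$$

Apply Lemma 2.2 with $\Pi$ the projector onto the second block of coordinates. On one of the two matrices, the error is at least

$$\frac{\eta}{7\gamma}\ge\frac17\min\Big\{1,\frac{\sqrt n\,u}{8000K\,\mathrm{gap}}\Big\}.$$

(b) Read $\varphi(A)$ by Lemma 2.4(a). Compute exactly a unit eigenvector $x'$, with algebraic entries, for its smallest eigenvalue. Write $x'$ out by Lemma 2.4(b). Then $\sin\angle(x',\widetilde x)\le3u$, and

$$\|\varphi(A)-A\|_F\le\frac{3u}K\|A\|_F\le\frac{3\sqrt n\,u}K.\tag{3.3}$$

The result follows from (2.1). ∎

Three remarks clarify the scope of the theorem.

**Remark 3.1** (Size of the table). Since the error never exceeds 1, the two bounds agree up to an absolute factor whenever $K\le\sqrt n/\mathrm{gap}$. Once the error is below 1, a table of $K$ constants therefore buys $\log_2K+O(1)$ bits of accuracy. Supplying $Q$ buys nothing, because any algorithm can generate it exactly.

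**Remark 3.2** (The adverse arithmetic is well behaved). The second run in Lemma 2.1 uses the operations $(a,b)\mapsto\varphi(\varphi^{-1}(a)\circ\varphi^{-1}(b))$. These make $\mathbb R$ an ordered field. The lower bound therefore survives if we also require deterministic, monotone, commutative, associative and distributive arithmetic.

The construction depends on the algorithm only through its table. Averaging (2.4) thus gives the same lower bound for the expected error of algorithms that toss coins.

**Remark 3.3** (Generic matrices). The pattern in (3.1) is needed only for the factor $\sqrt n$. Suppose the entries $a_{ij}$, $i\le j$, of a symmetric matrix are nonzero, and that their significands differ from each other and from those of the table. Let $\alpha=\min|a_{ij}|$. Let $d$ be the least spacing of the set formed by all these significands, including those of the table, and the number 2. For $\gamma=\lambda_2-\lambda_1>0$, with eigenvectors $x_1,x_2$, put

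$$\eta=\min\{\gamma,\alpha du/16\},\qquad E=\eta(x_1x_2^T+x_2x_1^T).$$

The conditions $g(a_{ij})=E_{ij}$ prescribe values of modulus at most $2\eta/\alpha$ on $[1,2]$. Linear interpolation gives slopes of modulus at most $4\eta/(\alpha d)\le u/4$, so $A+E$ is the image of $A$ under a $(u/4)$-relabeling. Lemma 2.1, the computation (3.2) and $\sin\angle(y,\varphi(y))\le u/4$ now give

$$\mathrm{err}(A)+\mathrm{err}(A+E)\ge\frac13\min\Big\{1,\frac{\alpha d}{16}\,\frac u\gamma\Big\}-\frac u4.$$

For $n\ge3$, the hypothesis on the entries holds for almost every matrix $\sigma I+VV^T$ with $V\in\mathbb R^{n\times(n-2)}$. Such a matrix has a double smallest eigenvalue, so near it $\gamma$ tends to zero while $\alpha d$ does not. For $n=2$ a double eigenvalue forces $a_{12}=0$, which explains the exception mentioned in the introduction.

### 3.1. An example in IEEE arithmetic

The same mechanism affects ordinary R-R in IEEE double precision, where $u=2^{-53}$, and the effect can be calculated by hand. We round every product to nearest. To isolate the effect, we accumulate every sum exactly and round it once.

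With $B$ from (2.5), take blocks of order $9m$ in (3.1), without padding, so that $n=18m$. Let

$$H=\frac{B\otimes J_9}{32\sqrt m},\qquad D=-\frac J{8m}.$$

Choose $0<\gamma\le1/4$ so that $\gamma-1/(8m)$ is a floating-point number. Then $A$ is stored exactly, $\|A\|=9/8$, and $\lambda_2-\lambda_1=\gamma$.

The nonzero entries of $Q$ are stored as $\mathrm{fl}(1/3)/\sqrt m$, where $\mathrm{fl}(1/3)=(1-u/2)/3$. The stored columns are orthogonal, have equal norms, and are exact eigenvectors.

Now $3\cdot\mathrm{fl}(1/3)$ rounds to 1, whereas $(-1)\cdot\mathrm{fl}(1/3)$ is exact. Each row of $H$ has $9m/4$ positive entries. Every entry of $AQ$ that should vanish is therefore computed as

$$\frac{9m}4\cdot\frac1{32m}\cdot\frac u2=\frac{9u}{256}.$$

The off-diagonal entries of $Q^TAQ$ are then computed as $\frac{27}{256}\sqrt m\,u\,(1+O(u))$, while the diagonal entries have errors $O(u)$. For $\gamma\gg\sqrt n\,u$, the resulting Ritz vector is in error by about $\sqrt n\,u/(40\gamma)$, although the trial subspace is exactly invariant.

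## 4. Matrices in Rayleigh–Ritz form

The matrices above would be trivial if they were expressed in the Ritz basis. We now suppose that the input is given in that basis, as in the experiments of [10, §3.1]. Let $\mathcal R$ be the set of $A\in\mathcal S$ of the form (1.1) with

$$\|R\|\le\rho,\qquad\lambda_1(A_3)-\lambda_1(A)\ge\mathrm{Gap}.$$

The Ritz vector is now a coordinate vector, so the accuracy $\beta$ in (1.2) requires no arithmetic. The next theorem determines how much arithmetic can add.

**Theorem 4.1.** *Let $n\ge16$, $2\le k\le n/2$ and $0<\rho,\mathrm{gap}\le\mathrm{Gap}\le1/32$. Let $\beta$ be as in (1.2), and put $\kappa=\sqrt n\,u/\mathrm{Gap}$.*

*(a) For every algorithm with $K$ significands in its table, some $A\in\mathcal R$ has*

$$\mathrm{err}(A)\ge c\,\min\big\{1,\ \beta\min\{1,\kappa/K\}\big\}.$$

*(b) Some algorithm with table $\{0,1\}$ satisfies, for all $A\in\mathcal R$,*

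$$\mathrm{err}(A)\le\min\big\{1,\ 500\,\beta\min\{1,\kappa\}\big\}.$$

*Proof.* We begin with (a). Let $m$ be the largest power of four with $2m\le n-k$, so that $m\ge4$ and $m>n/16$. Choose powers of two $\gamma\in[2\,\mathrm{gap},4\,\mathrm{gap})$ and $\rho_0\in(\rho/2,\rho]$. Let $q_1,q_2\in\mathbb R^{n-k}$ be as in (3.1), take $H$ from Lemma 2.3, and put

$$D=\tfrac12(I-J/m)+2\,\mathrm{Gap}\,I.$$

Define $A$ by (1.1) with

$$\widehat\Lambda=\mathrm{diag}(0,\gamma,\tfrac12,\dots,\tfrac12),\qquad R=\rho_0[q_1,q_2,0,\dots,0],\qquad A_3=\begin{bmatrix}D&H\\H&D+\gamma I\end{bmatrix}\oplus\tfrac12I.$$

Let $A'=\varphi(A)$, where $\varphi$ is the relabeling of Lemma 2.3 for

$$\eta=\min\Big\{\frac{\sqrt m\,u}{700K},\ \frac{\mathrm{Gap}}{50},\ \frac{\mathrm{Gap}}{2\beta}\Big\}.\tag{4.1}$$

The relabeling fixes $\widehat\Lambda$, $R$, the block $\frac12I$ and the off-diagonal entries of $D$. Let $s_0\in(0,9/16]$ be the diagonal entry of $D$, and put

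$$G=2\,\mathrm{Gap}+g(s_0),\qquad\gamma'=\varphi(s_0+\gamma)-\varphi(s_0).$$

Then $2\,\mathrm{Gap}\le G\le2.4\,\mathrm{Gap}$ and $|\gamma'-\gamma|\le\gamma/400$.

The span of $e_1$, $(0;q_1)$, $e_2$, $(0;q_2)$ is invariant under $A'$. In this basis, $A'$ acts as

$$M=\begin{bmatrix}M_1&-\eta P\\-\eta P&M_2\end{bmatrix},\qquad M_1=\begin{bmatrix}0&\rho_0\\\rho_0&G\end{bmatrix},$$

where $M_2=M_1+\mathrm{diag}(\gamma,\gamma')$ and $P=\mathrm{diag}(0,1)$.

We check that $A'\in\mathcal R$; the same argument with $\eta=0$ covers $A$. We have $\|M\|\le8\,\mathrm{Gap}\le1/4$. On the orthogonal complement, the eigenvalues of $A'$ equal $1/2$ or lie within $1/8+\eta$ of the interval $[\frac12+G,\frac12+G+\gamma']$. They therefore lie in $(1/4,1)$. Hence $\|A'\|\le1$, and the two smallest eigenvalues of $A'$ are those of $M$. The trailing block of $A'$ has smallest eigenvalue at least $G-\eta\ge\mathrm{Gap}$, while $\lambda_1(A')<0$.

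It remains to check the small gap. Let $\theta=\lambda_1(M_1)<0$. The unit eigenvector for $\lambda_1(M_1-\eta P)$ has second component at most $\rho_0/(G-\eta)\le\rho/\mathrm{Gap}$ in modulus. Using it as a trial vector for $M_1$, and using $\eta\le\mathrm{Gap}/(2\beta)$, we obtain

$$\lambda_1(M_1-\eta P)\ge\theta-\frac{\eta\rho^2}{\mathrm{Gap}^2}\ge\theta-\frac{\mathrm{gap}}2.$$

Also $\lambda_2(M_1-\eta P)\ge G-\eta\ge\mathrm{gap}$, and

$$M\succeq(M_1-\eta P)\oplus(M_1-\eta P+1.99\,\mathrm{gap}\,I).$$

With $\mu=\lambda_1(M)$, it follows that

$$\theta-\mathrm{gap}/2\le\mu\le\theta,\qquad\lambda_2(M)\ge\theta+\mathrm{gap}.\tag{4.2}$$

Thus $A'\in\mathcal R$.

Let $(v;w)$, with $v,w\in\mathbb R^2$, be the unit eigenvector of $M$ for $\mu$. The matrix $M_2-\mu I$ is positive definite, so the second block row gives

$$w=\frac{\eta v_2}{\det(M_2-\mu I)}\begin{bmatrix}-\rho_0\\\gamma-\mu\end{bmatrix}.\tag{4.3}$$

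In particular $v\ne0$. The first row reads $\rho_0v_2=\mu v_1$, and

$$\frac{|\mu|}{\rho_0}\ge\frac{|\theta|}{\rho_0}=\frac{\rho_0}{G+|\theta|}\ge\frac{\rho_0}{3.4\,\mathrm{Gap}},$$

because $|\theta|\le\rho_0\le\mathrm{Gap}$. Hence $|v_2|/\|v\|\ge\rho_0/(4\,\mathrm{Gap})\ge\rho/(8\,\mathrm{Gap})$.

The column vector in (4.3) has norm at least $(\rho_0+\gamma)/\sqrt2\ge(\rho+\mathrm{gap})/3$. By (4.2), the smaller eigenvalue of $M_2-\mu I$ is at most $5\,\mathrm{gap}$. The larger is at most $(G^2+4\rho_0^2)^{1/2}+5\,\mathrm{gap}\le9\,\mathrm{Gap}$. Therefore

$$\frac{\|w\|}{\|v\|}\ge\eta\cdot\frac{\rho}{8\,\mathrm{Gap}}\cdot\frac{\rho+\mathrm{gap}}{135\,\mathrm{gap}\,\mathrm{Gap}}=\frac{\eta\beta}{1080\,\mathrm{Gap}}.$$

Since $\eta\beta/\mathrm{Gap}\le1/2$, this gives $\|w\|\ge\eta\beta/(1100\,\mathrm{Gap})$.

For $A$ itself, $w=0$. Apply Lemma 2.2 with $\Pi$ the projector onto the coordinates that support $e_2$ and $(0;q_2)$. By (4.1), the error on one of $A,A'$ is at least

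$$\frac1{3300}\min\Big\{\frac{\beta\kappa}{2800K},\ \frac\beta{50},\ \frac12\Big\},$$

which proves (a).

We turn to (b). If $\kappa>1/500$, return the Ritz vector and use (1.2). Otherwise use the algorithm of Theorem 3.1(b) with $K=1$. Put

$$\varepsilon=5u,\qquad\omega=\varepsilon\sqrt n,\qquad\xi=\omega/\mathrm{Gap}=5\kappa\le1/100.$$

Let $(\mu,x')$ be the smallest eigenpair of $\varphi(A)$ found by the algorithm. We claim that

$$\sin\angle(x,x')\le24\,\xi\beta.\tag{4.4}$$

We may assume $\xi\beta\le1/14$, since otherwise the claim is trivial.

Write $\lambda=\lambda_1(A)$ and $\nu=\varphi^{-1}(\mu)$. Weyl's inequality gives $|\mu-\lambda|\le\omega$. Hence $|\nu|\le2$ and $|\nu-\lambda|\le3\omega$. Define

$$E=(\varphi(A)-\mu I)-(A-\nu I)=\begin{bmatrix}E_1&E_2^T\\E_2&E_3\end{bmatrix}.$$

Its entries are $g(a_{ij})$ off the diagonal and $g(a_{ii})-g(\nu)$ on the diagonal. Thus $|E|\le\varepsilon|A-\nu I|$. In particular $E_1$ is diagonal, and

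$$|E_1|\le\varepsilon|\widehat\Lambda-\nu I|,\qquad\|E_2\|\le\omega\rho,\qquad\|E_3\|\le3\omega.\tag{4.5}$$

We first bound $\nu-\lambda$ from above. Partition $x=(y_0;z_0)$ as in (1.1). The block rows of $Ax=\lambda x$ give $\|z_0\|\le\rho/\mathrm{Gap}$ and $y_0^T(\widehat\Lambda-\lambda I)y_0\le\rho^2/\mathrm{Gap}$. Since $\widehat\Lambda-\lambda I\succeq0$, (4.5) yields

$$0\le x^T(\varphi(A)-\mu I)x=\lambda-\nu+x^TEx\le\lambda-\nu+\varepsilon|\nu-\lambda|+\frac{6\omega\rho^2}{\mathrm{Gap}^2}.$$

Consequently

$$\nu-\lambda\le\frac{7\xi\rho^2}{\mathrm{Gap}}\le7\xi\beta\,\mathrm{gap}\le\frac{\mathrm{gap}}2.\tag{4.6}$$

Next partition $x'=(y;z)$ and use $(A-\nu I+E)x'=0$. We have $A_3-\nu I+E_3\succeq0.94\,\mathrm{Gap}\,I$ and $\|R+E_2\|\le1.01\rho$. The last block row therefore gives $\|z\|\le2\rho/\mathrm{Gap}$. The first block row and (4.5) give

$$\|E_1y\|\le\frac{\varepsilon}{1-\varepsilon}\|(\widehat\Lambda-\nu I+E_1)y\|=\frac{\varepsilon}{1-\varepsilon}\|(R+E_2)^Tz\|\le\frac{3\omega\rho^2}{\mathrm{Gap}}.$$

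So the two blocks of $f=Ex'$ satisfy

$$\|f_1\|\le5\xi\rho^2,\qquad\|f_2\|\le7\xi\rho.$$

Let $S$ be the pseudoinverse of $A-\lambda I$, so that $\|S\|\le1/\mathrm{gap}$. The last block row of $(A-\lambda I)S=I-xx^T$ shows that the last block row of $S$ has norm at most $(1+\rho/\mathrm{gap})/\mathrm{Gap}$. By symmetry, so does its last block column.

By (4.6), $\lambda_j(A)-\nu\ge(\lambda_j(A)-\lambda)/2$ for all $j\ge2$. Expanding $(A-\nu I)x'=-f$ in eigenvectors of $A$ now gives

$$\sin\angle(x,x')\le2\|Sf\|\le2\Big(\frac{5\xi\rho^2}{\mathrm{gap}}+7\xi\beta\Big)\le24\,\xi\beta.$$

This is (4.4).

Finally, the output has entries $\widetilde x_j=x_j'(1+\delta_j)$ with $|\delta_j|\le3u$. Let $e_i$ be the Ritz vector. By (1.2) and (4.4), $\sin\angle(x',e_i)\le1.24\beta$. Hence

$$\sin\angle(x',\widetilde x)\le\frac{\|\widetilde x-(1+\delta_i)x'\|}{\|\widetilde x\|}\le\frac{6u}{1-3u}\sin\angle(x',e_i)\le8u\beta.$$

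Together with (4.4), this gives $\mathrm{err}(A)\le128\kappa\beta$. ∎

**Remark 4.1** (Definition of the small gap). In [10], the small gap is the distance from $\lambda_1$ to the second Ritz value, which is at least $\lambda_2-\lambda_1$. Using that definition enlarges $\mathcal R$, so part (a) remains valid. We have proved part (b) only for the gap between exact eigenvalues.

### 4.1. Structure and attainable accuracy

For bounded $K$, Theorem 4.1 describes three regimes.

- If $\mathrm{Gap}\le\sqrt n\,u$, the optimal error has order $\min\{1,\beta\}$. Returning the Ritz vector is optimal up to a constant.
- If $\mathrm{Gap}\ge\sqrt n\,u$ and $\rho\le\mathrm{gap}$, it has order $\sqrt n\,u\rho/\mathrm{Gap}^2$. The small gap plays no role, even when it is far below $u$.
- If $\mathrm{Gap}\ge\sqrt n\,u$ and $\rho\ge\mathrm{gap}$, it has order $\min\{1,(\sqrt n\,u/\mathrm{gap})(\rho/\mathrm{Gap})^2\}$. The quantity $\sqrt n\,u/\mathrm{gap}$ in (1.4) is reduced by the factor $(\rho/\mathrm{Gap})^2$.

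The reason parallels the structured condition number of [10, §4.2]. A relabeling preserves zeros, so it cannot couple two Ritz vectors directly. It can couple them only by passing through the trailing block, and the passages in and out each contribute a factor $\rho/\mathrm{Gap}$.

## 5. Bounds for invariant subspaces

Suppose now that we want the invariant subspace $X$ for the $k_1$ smallest eigenvalues. The algorithm must return a basis $\widetilde X\in\mathbb R^{n\times k_1}$ with condition number at most 2, and any other outcome has error 1.

**Theorem 5.1.** *Let $n\ge16$, $1\le k_1\le n/2$ and $\sqrt n\,u\le\mathrm{gap}\le1/32$. Consider symmetric $n\times n$ inputs with $\|A\|\le1$ and $\lambda_{k_1+1}-\lambda_{k_1}\ge\mathrm{gap}$.*

*(a) Every algorithm with $K$ significands in its table has, for some input and some rounding errors allowed by (1.3),*

$$\|\sin\angle(X,\widetilde X)\|\ge\frac{c\sqrt n\,u}{K\,\mathrm{gap}}.$$

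*(b) Some algorithm with table $\{0,1\}$ always achieves*

$$\|\sin\angle(X,\widetilde X)\|_F\le\frac{7\sqrt n\,u}{\mathrm{gap}}.$$

The optimal order is thus independent of $k_1$, and is the same in the spectral and Frobenius norms.

*Proof.* (a) Take the two matrices from the proof of Theorem 3.1(a), of order $n-k_1+1\ge n/2$, and form their direct sums with $-I_{k_1-1}$. Let $X,X'$ be orthonormal bases of the wanted subspaces. With $\Pi$ as in that proof, $\Pi X=0$, and (3.2) gives

$$\|\Pi X'\|\ge\frac{\eta}{2.24\gamma}\ge\frac{\sqrt n\,u}{26000K\,\mathrm{gap}}.$$

Let $Y$ be the output of the run without rounding errors on the first matrix. We may assume that its condition number is at most 2. For any matrix $W$ with $k_1$ columns,

$$\|\varphi(W)-W\|\le\frac u4\sqrt{k_1}\,\|W\|\le\frac{\|W\|}{128}.$$

Applying this to $Y$ and to $\Pi Y$ gives

$$\frac{\|\Pi\varphi(Y)\|}{\sigma_{\min}(\varphi(Y))}\le\frac{3\|\Pi Y\|}{\|Y\|}\le3\|\sin\angle(X,Y)\|.$$

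As in (2.4), we conclude that

$$\|\Pi X'\|\le\|\sin\angle(X',\varphi(Y))\|+3\|\sin\angle(X,Y)\|.$$

Lemma 2.1 completes the proof.

(b) Read $\varphi(A)$, compute exactly an orthonormal basis $X'$ of eigenvectors for its $k_1$ smallest eigenvalues, and write this basis out. Then $\|\widetilde X-X'\|_F\le3u\sqrt{k_1}\le3/32$, so $\widetilde X$ has condition number at most 2. Also $\|\sin\angle(X',\widetilde X)\|_F\le3u\sqrt{k_1}$. By (2.1) and (3.3), the total error is at most $6\sqrt n\,u/\mathrm{gap}+3u\sqrt{k_1}$, which is within the stated bound. ∎

## 6. SVD

For singular vectors, only the smaller dimension of the matrix enters.

**Theorem 6.1.** *Let $n'\ge n\ge8$ and $\mathrm{gap}\le1/32$. Consider inputs $A\in\mathbb R^{n'\times n}$ with $\|A\|\le1$ whose two largest singular values differ by at least $\mathrm{gap}$. Let $\mathrm{err}(A)$ refer to the leading left singular vector, or to the leading right one. In either case:*

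*(a) Every algorithm with $K$ significands in its table has $\mathrm{err}(A)\ge c\min\{1,\sqrt n\,u/(K\,\mathrm{gap})\}$ for some input.*

*(b) Some algorithm with table $\{0,1\}$ has $\mathrm{err}(A)\le9\sqrt n\,u/\mathrm{gap}$ for every input.*

*Proof.* (a) Both matrices in the proof of Theorem 3.1(a) have $\lambda_1<\lambda_2<-1/3$, and their other eigenvalues have modulus at most $0.26$. Their two largest singular values are therefore $|\lambda_1|$ and $|\lambda_2|$, and their leading singular vectors are $\pm x$ and $\pm x'$. Append $n'-n$ zero rows and apply Lemma 2.2 as before.

(b) Read $\varphi(A)$ and write out its leading singular vectors. The bound (3.3) still holds, because $A$ has rank at most $n$. Apply (2.1) to

$$-\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.$$

The angle $\vartheta$ between the stacked singular vectors of $A$ and those of $\varphi(A)$ satisfies $\sin\vartheta\le6\sqrt n\,u/\mathrm{gap}$. The left and right angles satisfy $\cos\vartheta\le(\cos\vartheta_L+\cos\vartheta_R)/2$, so

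$$\sin^2\vartheta_L+\sin^2\vartheta_R\le2\sin^2\vartheta.$$

Writing out the vector adds at most $3u$, which gives the result. ∎

## 7. Random rounding errors

Probabilistic rounding error analysis [8] treats the errors in (1.3) as independent random variables of mean zero. An algorithm could then try to reduce its error by averaging. For one distribution allowed by that model, we show that $T$ operations can lower our bounds by at most a factor of order $\sqrt T$. We do not claim a matching upper bound here.

**Theorem 7.1.** *Let the errors in (1.3) be independent, with density $u^{-1}\cos^2(\pi\delta/(2u))$ on $[-u,u]$. Consider algorithms that never perform more than $T\ge1$ rounded operations. Then Theorems 3.1(a) and 4.1(a) hold for the expected value of $\sin\angle(x,\widetilde x)$, with $u$ replaced by $u/(7\sqrt T)$ and $c$ replaced by $c/2$.*

*Proof.* Construct $A$ and $A'=\varphi(A)$ as before, with $u/(7\sqrt T)$ in place of $u$. Then $\varphi$ is an $\varepsilon$-relabeling with $\varepsilon=u/(28\sqrt T)$. Compare the run on $A$ with the run on $A'$, viewing the registers of the latter through $\varphi^{-1}$. The initial states agree, and exact operations and comparisons act identically.

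Suppose both runs reach a rounded operation in the same state, with operands $a,b$. If $a\circ b=0$, both results are zero. Otherwise the results are $(a\circ b)(1+\delta)$ and $(a\circ b)(1+\chi(\delta))$, where

$$1+\chi(\delta)=\frac{\varphi^{-1}\big((\varphi(a)\circ\varphi(b))(1+\delta)\big)}{a\circ b}.$$

We have $\chi(-1)=-1$, and by (2.3) the difference quotients of $\chi$ lie in $[1-4\varepsilon,1+4\varepsilon]$. Thus $|\chi(\delta)-\delta|\le4\varepsilon|1+\delta|$.

Let $\psi$ be the square root of the density, extended by zero. It has Lipschitz constant $\frac\pi2u^{-3/2}$, and both $\psi$ and $\psi\circ\chi$ vanish outside $[-2u,2u]$. After a change of variable, the $L^2$ distance between the square roots of the densities of $\delta$ and $\chi(\delta)$ is

$$\big\|(\psi\circ\chi)\sqrt{\chi'}-\psi\big\|_2\le\big\|1-(\chi')^{-1/2}\big\|_\infty+\|\psi\circ\chi-\psi\|_2.$$

The right side is at most

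$$3\varepsilon+\frac\pi2u^{-3/2}\cdot4.08\varepsilon\cdot\sqrt{4u}\le\frac{13\varepsilon}u=:\Delta.$$

The Hellinger affinity of the two conditional laws is therefore at least $1-\Delta^2/2$ at every rounded operation.

Pad the sequence of results of each run to length $T$ with zeros. Integrating out the results, last one first, shows that the two joint laws have affinity at least

$$(1-\Delta^2/2)^T\ge1-T\Delta^2/2.$$

By Le Cam's inequality [12, §2.4], laws with affinity $\alpha$ have total variation distance at most $\sqrt{2(1-\alpha)}$. Here that distance is at most $\sqrt T\Delta=13/28<1/2$.

The runs can thus be coupled so that they agree with probability at least $1/2$. On that event, either both fail or their outputs are $y$ and $\varphi(y)$. In both cases the error on $A'$ plus twice the error on $A$ is at least $\|\Pi x'\|$, by (2.4). Taking expectations, the expected error on one of the two matrices is at least $\|\Pi x'\|/6$. The estimates of $\|\Pi x'\|$ in Sections 3 and 4 complete the proof. ∎

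## References

1. J. Barlow and J. Demmel, *Computing accurate eigensystems of scaled diagonally dominant matrices*, SIAM J. Numer. Anal. 27 (1990), 762–791.
2. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), 1–46.
4. T. J. Dekker, *A floating-point technique for extending the available precision*, Numer. Math. 18 (1971), 224–242.
5. J. Demmel, I. Dumitriu and O. Holtz, *Toward accurate polynomial evaluation in rounded arithmetic*, in Foundations of Computational Mathematics, Santander 2005, Cambridge University Press, 2006; arXiv:math/0508350.
6. J. Demmel, I. Dumitriu, O. Holtz and P. Koev, *Accurate and efficient expression evaluation and linear algebra*, Acta Numer. 17 (2008), 87–145.
7. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
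8. N. J. Higham and T. Mary, *A new approach to probabilistic rounding error analysis*, SIAM J. Sci. Comput. 41 (2019), A2815–A2835.
9. N. Jakovčević Stor, I. Slapničar and J. L. Barlow, *Accurate eigenvalue decomposition of real symmetric arrowhead matrices and applications*, Linear Algebra Appl. 464 (2015), 62–89; arXiv:1302.7203.
10. Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, Math. Comp. 89 (2020), 1843–1866; arXiv:1810.02532.
11. T. Ogita and K. Aishima, *Iterative refinement for symmetric eigenvalue decomposition*, Japan J. Indust. Appl. Math. 35 (2018), 1007–1035.
12. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
13. Y. Yu, T. Wang and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika 102 (2015), 315–323; arXiv:1405.0680.
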